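# Counting Renewals Is at Least Three-Quarters Efficient at Large Horizons, for Every Nondegenerate Inter-Arrival Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—The renewal function at time $t$ can be estimated by averaging the numbers of events in independent realizations, without recording any inter-arrival time. We determine how much nonparametric efficiency this can lose. For every nondegenerate inter-arrival distribution, with no moment or tail assumption, the lower limit of the efficiency as $t\to\infty$ is at least $3/4$, and this constant is attained. The result follows from an inequality valid at every finite horizon. When the mean is finite, we characterize the distributions whose efficiency converges. For a regularly varying tail of index $-1/\xi$, with $1/2<\xi<1$, the limit is $(6\xi-1)/(8\xi-2)$, which exceeds $5/6$.

## I. INTRODUCTION AND MOTIVATION

The expected number of claims, failures or calls in a period can be estimated from two kinds of records: the totals of several periods, or the times between successive events. Rassoul [15] mentions the first possibility and adopts the second, building a peak over threshold (POT) estimator for heavy-tailed inter-arrival times. Totals are much cheaper to collect. We therefore ask how much precision is lost by keeping only the totals, and whether a heavy enough tail can make the loss arbitrarily large.

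Let $X,X_1,X_2,\dots$ be independent non-negative random variables with common distribution function (df) $F$, where $F(0)<1$. Put $S_0=0$, $S_j=X_1+\dots+X_j$, and
$$N(t)=\max\{j\ge 0:S_j\le t\},\qquad H_F(t)=\mathbf EN(t).$$

Estimators of $H_F(t)$ from inter-arrival times were studied by Frees [5], Grübel and Pitts [10], and Markovitch and Krieger [14]. For infinite variance, Bebbington, Davydov and Zitikis [1] and Rassoul [15] estimate the approximation of $H_F$ due to Sgibnev [16]. Gill and Keiding [8] survey the estimation of $F$ from processes observed in a window. Brown, Solomon and Stephens [3] improve on the mean count in simulation, where $F$ is known. The growth of $\operatorname{Var}N(t)$ under regular variation is classical; see Teugels [17] and Geluk [7].

As far as we know, no lower bound on the efficiency of the mean count has been given that holds for all $F$. Information inequalities bound the variance of a passage time from below, as in Hiura and Sasa [12]. Our question requires a bound in the opposite direction. We prove one with the best constant, for all distributions, including arithmetic ones and those with infinite mean.

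Section II defines the efficiency. Section III states the results, Section IV gives numerical values, and Section V contains the proofs.

## II. MAIN ASSUMPTIONS, NOTATIONS, AND THE COMPETING ESTIMATORS

### A. Distribution functions

Unless more is stated, we assume only that $F(0)<1$. We call $F$ nondegenerate if it is not a point mass. Write $\bar F=1-F$, $\mu=\mathbf EX\le\infty$, and
$$U=\sum_{j\ge0}F^{*j},\qquad V=U*U .$$
Both functions vanish on $(-\infty,0)$, and $U(t)=1+H_F(t)$ for $t\geq0$. For a horizon $t>0$ let
$$\tau=N(t)+1,\qquad v(t)=\operatorname{Var}N(t),\qquad \sigma^2(t)=\operatorname{Var}V(t-X).$$
Thus $\mathbf E\tau=U(t)$. We often omit the argument $t$.

We use the following standard facts [4, Ch. XI]. The function $U$ is subadditive and unbounded, and $U(t)/t\to1/\mu$. By Blackwell's theorem,
$$U(r)-U(r-x)\to x/\mu\qquad (r\to\infty). \tag{1}$$
This holds for all $x\ge0$ if $F$ is not arithmetic, and for all multiples $x$ of the span otherwise. Here $1/\infty=0$.

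### B. The mean count and its efficiency

Consider $m$ independent realizations of the process, each starting with a renewal at time $0$. Their mean count $\bar N_m$ at time $t$ is unbiased for $H_F(t)$ and has variance $v/m$. By the *full data* we mean the $m$ vectors $(X_1,\dots,X_\tau)$. On average they contain $n=mU$ inter-arrival times, so the variance of $\bar N_m$ is $Uv/n$.

For fixed $t$, the estimators of [5], [10] based on $n$ inter-arrival times have asymptotic variance $\sigma^2/n$. When $v(t)>0$, we therefore define the efficiency of counting by
$$e_F(t)=\frac{\sigma^2(t)}{U(t)\,v(t)}. \tag{2}$$
Theorem 4 below justifies this benchmark directly. It is a nonparametric benchmark, relative to the neighbourhoods
$$\mathcal N_\varepsilon(F)=\{G:\ G\ll F,\ |dG/dF-1|\le\varepsilon\},\qquad 0<\varepsilon<1 .$$

### C. The POT estimator

Suppose that $\mu<\infty$, and set
$$\ell(t)=\mathbf E(X\wedge t)^2,\qquad \delta(t)=\mathbf E(X-t)_+,\qquad I(t)=\int_0^t\ell(s)\,ds .$$
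Sgibnev's approximation and its estimate from $X_1,\dots,X_n$ are
$$\widetilde H(t)=\frac t\mu+\frac{\ell(t)/2+t\delta(t)}{\mu^2},\qquad 
\widehat H_n(t)=\frac t{\hat\mu_n}+\frac{\hat\ell_n/2+t\hat\delta_n}{\hat\mu_n^2}. \tag{3}$$
Here $\hat\delta_n$ estimates $\delta(t)$, while $\hat\ell_n=n^{-1}\sum(X_i\wedge t)^2$ and $\hat\mu_n=n^{-1}\sum (X_i\wedge t)+\hat\delta_n$.

The estimator of [15] takes $\hat\delta_n=\hat p_n\hat\beta_n/(1-\hat\xi_n)$, where $\hat p_n$ is the proportion of observations above $t$ and $(\hat\xi_n,\hat\beta_n)$ is a generalized Pareto fit to the excesses.

## III. THE EFFICIENCY BOUND AND THE MAIN RESULTS

*Theorem 1:* For every df $F$ on $[0,\infty)$ with $F(0)<1$ and every $t>0$,
$$\frac34\,Uv-\frac14\,U^2\ \le\ \sigma^2\ \le\ Uv . \tag{4}$$
In particular, if $v(t)>0$, then
$$\frac34-\frac{U(t)}{4v(t)}\le e_F(t)\le1 .$$

*Theorem 2:* For every nondegenerate $F$,
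$$\liminf_{t\to\infty}e_F(t)\ge\frac34 . \tag{5}$$
Equality holds for some $F$ whose moments of all orders $\gamma\in(0,2)$ are finite.

*Theorem 3:* Let $F$ be nondegenerate with finite mean. Then, as $t\to\infty$,
$$e_F(t)=\frac12+\frac{1}{tI(t)}\int_0^tI(s)\,ds+o(1). \tag{6}$$
Moreover, $e_F(t)$ converges if and only if one of the following holds.

(i) The function $\ell$ is slowly varying. The limit is then $1$.

(ii) The tail $\bar F$ is regularly varying of index $-1/\xi$, with $1/2<\xi\le1$. The limit is then $(6\xi-1)/(8\xi-2)$.

The next theorem turns these bounds into statements about competing estimators.

*Theorem 4:* Let $0<\varepsilon<1$, and let $T_m$ be any estimator based on the full data.

(i) Fix $m$ and $t$. If $T_m$ is unbiased for $H_G(t)$ for all $G\in\mathcal N_\varepsilon(F)$, then
$$\operatorname{Var}_FT_m\ge\frac{\sigma^2}{mU}\ge\frac34\operatorname{Var}_F\bar N_m-\frac U{4m}.$$

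(ii) Let $F$ be nondegenerate, and let $t=t_m\to\infty$ with $m\,v(t_m)/U(t_m)^2\to\infty$. Then, without any unbiasedness assumption,
$$\sup_{G\in\mathcal N_\varepsilon(F)}\frac{\mathbf E_G(T_m-H_G(t_m))^2}{\mathbf E_G(\bar N_m-H_G(t_m))^2}\ \ge\ e_F(t_m)-o(1)\ \ge\ \frac34-o(1).$$

For the tails considered in [15], the growth condition in (ii) says that $mU(t_m)\bar F(t_m)\to\infty$. In other words, the expected number of observations above the horizon diverges. In this regime the estimator (3) has the benchmark variance.

*Theorem 5:* Let $\bar F$ be regularly varying of index $-1/\xi$, with $1/2<\xi<1$. Let $t_n\to\infty$, put $p_n=\bar F(t_n)$, and assume that $np_n\to\infty$ and
$$\hat\delta_n-\delta(t_n)=O_P\big(t_n\sqrt{p_n/n}\big).$$
Then
$$\frac{\sqrt n}{\sigma(t_n)}\big(\widehat H_n(t_n)-\widetilde H(t_n)\big)\xrightarrow{\ D\ }\mathcal N(0,1).$$

The assumed rate for $\hat\delta_n$ is that of the generalized Pareto fit under the conditions of [15, eqs. (6), (11)]. Note that the centering is at $\widetilde H$, so the comparison does not charge the POT estimator for its approximation error.

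## IV. NUMERICAL ILLUSTRATION

Table I lists the values given by Theorems 2 and 3. The Pareto tails are $\bar F(x)=x^{-1/\xi}$ for $x\geq1$, and $\xi=2/3$ and $\xi=3/4$ are the cases simulated in [15]. The last column is $1/e_F-1$, the additional amount of data with which counting matches the benchmark variance.

**TABLE I. Efficiency of counting at large horizons**

| Inter-arrival law | Efficiency | Additional data |
|---|---|---|
| Finite positive variance | $1$ | 0% |
| Pareto, $\xi=2/3$ | $9/10$ | 11.1% |
| Pareto, $\xi=3/4$ | $7/8$ | 14.3% |
| Pareto, $\xi\uparrow1$ | $5/6$ | 20% |
| Worst case (lower limit) | $3/4$ | 33.3% |

At finite horizons a correction term in (4) is necessary. If $\mathbf P(X=1)=p$ and $\mathbf P(X=2)=1-p$, then $U(1)=1+p$ and $v(1)=\sigma^2(1)=p(1-p)$. Hence $e_F(1)=1/(1+p)$, which is below $3/4$ for $1/3<p<1$.

## V. PROOFS

Let $\mathcal F_i$ be generated by $X_1,\dots,X_i$. Since $\{\tau\ge i\}\in\mathcal F_{i-1}$, Wald's identity holds in the form
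$$\mathbf E\sum_{i\le\tau}f(X_i)Z_i=\mathbf Ef(X)\ \mathbf E\sum_{i\le\tau}Z_i \tag{7}$$
whenever $f$ is bounded and the $Z_i$ are $\mathcal F_{i-1}$-measurable and uniformly bounded on $\{\tau\geq i\}$.

The main step is the following proposition. Applying Wald's identity to powers of the distance to the boundary is a classical device for overshoot bounds; see Lorden [13]. The constant $1/4$ comes from a particular choice of the truncation level.

*Proposition 6:* For every $F$ with $F(0)<1$ and every $t>0$, there is $k\in(0,t]$ such that
$$\operatorname{Var}\Big(\sum_{i\le\tau}(X_i\wedge k)\Big)\le\frac14\,U(t)\,\mathbf E(X\wedge k)^2 . \tag{8}$$

*Proof of the proposition:* By scaling, take $t=1$. For $k\in(0,1]$ put
$$a_i=X_i\wedge k,\qquad A_i=a_1+\dots+a_i,\qquad R_i=1-A_i,\qquad \Delta=A_\tau-1 .$$
The time $\tau$ is still defined by the untruncated variables. We have $R_0=1$ and $0\le R_{i-1}\le1$ for $i\le\tau$.

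*Step 1: choice of $k$.* For $j=1,2$ let
$$r_j=U^{-1}\,\mathbf E\sum_{i\le\tau}R_{i-1}^{\,j}.$$
These quantities are continuous in $k$ by dominated convergence, and $1\ge r_1\ge r_2\ge1/U$. Thus $kr_1-r_2$ is negative for $k<1/U$ and non-negative for $k=1$. Fix $k$ with $kr_1=r_2$.

Set $p=r_1/k=r_1^2/r_2$, $q=1-p$ and $w_i=1-R_{i-1}/k$. Our choice of $k$ gives
$$\mathbf E\sum_{i\le\tau}w_i=\mathbf E\sum_{i\le\tau}w_i^2=qU. \tag{9}$$
Write
$$\omega=\mathbf E\Delta,\quad u=\mathbf E\Delta^2,\quad \kappa=U\mathbf Ea_1^2,\quad \kappa_3=U\mathbf Ea_1^3,\quad K=\kappa_3-\mathbf E\Delta^3 .$$
We must show that $u-\omega^2\le\kappa/4$.

*Step 2: pathwise inequalities.* If $\Delta\ge0$, let $J=\tau$. If $\Delta<0$, then $A_\tau<1<S_\tau$, so some step has been truncated, and we let $J$ be the last $i\le\tau$ with $X_i\ge k$. In both cases $0<a_J\le1$ and $\Delta\le a_J$.

If $\Delta\ge0$, then $\Delta=a_\tau-R_{\tau-1}\le a_\tau w_\tau$, because $a_\tau\le k$. If $\Delta<0$, then $kw_J=A_J-1\le\Delta<0$. Therefore
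$$\Delta^2\le a_J^2w_J^2,\qquad \Delta^3\le a_J\Delta^2\le a_J^3w_J^2. \tag{10}$$
We also claim that
$$\frac{\Delta^2}{a_J}-\Delta\ \le\ k\sum_{i\le\tau}\mathbf 1_{\{X_i\ge k\}}(w_i^2-w_i). \tag{11}$$
If $i<\tau$ and $X_i\ge k$, then $kw_i=A_i-1\le0$. So all terms with $i<\tau$ on the right are non-negative. There are three cases.

- If $X_\tau\ge k$, then $J=\tau$ and $\Delta=kw_\tau$. The left side equals the last term on the right.
- If $X_\tau<k$ and $\Delta\ge0$, the left side is non-positive and the right side is non-negative.
- If $X_\tau<k$ and $\Delta<0$, all terms on the right are non-negative. The left side is at most the term of index $J$, since $kw_J\le\Delta<0$ and $y\mapsto y^2/k-y$ decreases on $(-\infty,0]$.

This proves (11).

Now bound each right side in (10) by the corresponding sum over $i\le\tau$, and take expectations using (7) and (9). The right side of (11) has mean zero. We obtain
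$$u\le q\kappa,\qquad \mathbf E\Delta^3\le\mathbf E[a_J\Delta^2]\le q\kappa_3,\qquad \mathbf E[\Delta^2/a_J]\le\omega. \tag{12}$$
Since $a_J\le1$, and by the Cauchy–Schwarz inequality, it follows that
$$u\le\omega,\qquad u^2\le q\kappa_3\,\omega,\qquad K\ge p\kappa_3. \tag{13}$$

*Step 3: an identity for $K$.* By (7), $U\mathbf Ea_1=1+\omega$. Sum the differences $R_{i-1}^2-R_i^2$ and $R_{i-1}^3-R_i^3$ over $i\le\tau$. Since $R_\tau=-\Delta$, formula (7) yields
$$1-u=2(1+\omega)r_1-\kappa,\qquad 1-K=3(1+\omega)r_2-3\kappa r_1 .$$
Put
$$B=\kappa-u,\qquad b=p\kappa,\qquad s=B-b=q\kappa-u .$$
Then $b>0$, and $s\ge0$ by (12). Substituting $r_2=r_1^2/p$ and $2(1+\omega)r_1=1+B$, we get
$$1-K=\frac{3\kappa}{4b}\cdot\frac{(1+B)(1-b+s)}{1+\omega}. \tag{14}$$

*Step 4: conclusion.* Suppose that $u-\omega^2>\kappa/4$. Then $u>0$, so $q>0$ and $\omega>0$. The supposition can be rewritten in either of the forms
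$$3u>B+4\omega^2,\qquad \tfrac34\kappa>B+\omega^2. \tag{15}$$
By (13) and (15), $0<b\le B<\omega(3-4\omega)$. Hence $\omega<3/4$. As $1-\omega(3-4\omega)^2=(1-\omega)(1-4\omega)^2\ge0$, we have
$$b^2<\omega<1. \tag{16}$$
In particular $1-b+s>0$.

Insert the second inequality of (15) in (14), and use
$$(B+\omega^2)(1+B)=B(1+\omega)^2+(B-\omega)^2 .$$
This gives
$$1-K>(1+\omega)\Big(1+\frac sb\Big)(1-b+s)\ge(1+\omega)(1-b)+\frac sb,$$
that is,
$$K<b-\omega+b\omega-\frac sb. \tag{17}$$

On the other hand, $p/q=b/(u+s)$. By (13) and the first inequality of (15),
$$K\ge\frac{b\,u^2}{\omega(u+s)}\ge\frac b\omega(u-s)>\frac{b^2}{3\omega}+\frac43b\omega-\frac{2bs}{3\omega}.$$
Here $b^2/(3\omega)\ge b-\omega$, because $b^2-3b\omega+3\omega^2\ge0$. Also $2b/(3\omega)\le1/b$ by (16). Thus $K>b-\omega+b\omega-s/b$, which contradicts (17). ∎

*Proof of Theorem 1:* For $r,x\ge0$ let $h_r(x)=U(r)-U(r-x)$. The renewal equation says that $\mathbf Eh_r(X)=1$. Telescoping gives
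$$\tau-U(t)=\sum_{i\le\tau}d_i,\qquad d_i=1-h_{t-S_{i-1}}(X_i), \tag{18}$$
which is a sum of bounded martingale differences. Define
$$\psi(x)=\int_{[0,t]}h_{t-y}(x)\,U(dy)=V(t)-V(t-x).$$
Then $\mathbf E\psi(X)=U$. Using the orthogonality of the terms of (18), we have
$$v+U=\int_{[0,t]}\mathbf Eh_{t-y}(X)^2\,U(dy),\qquad \sigma^2+U^2=\mathbf E\psi(X)^2. \tag{19}$$
The Cauchy–Schwarz inequality gives $\mathbf E\psi(X)^2\le U(v+U)$, which is the upper bound in (4).

For bounded $g$ with $\mathbf Eg(X)=0$, put $M_g=\sum_{i\le\tau}g(X_i)$. Orthogonality also gives
$$\mathbf EM_g=0,\qquad \mathbf EM_g^2=U\mathbf Eg(X)^2,\qquad \mathbf E[\tau M_g]=-\mathbf E[g(X)\psi(X)]. \tag{20}$$
Take $k$ from Proposition 6. Let $a=X\wedge k$, $\nu=\mathbf Ea>0$ and $g(x)=x\wedge k-\nu$. The sum in (8) equals $\nu\tau+M_g$, and by (20) its variance is
$$\nu^2(v+U)-2\nu\,\mathbf E[a\psi(X)]+U\mathbf Ea^2 .$$
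Therefore (8) implies
$$\nu^2(v+U)\le\mathbf E\Big[2\nu a\psi(X)-\frac34Ua^2\Big]\le\frac{4\nu^2}{3U}\,\mathbf E\psi(X)^2 .$$
By (19), this is the lower bound in (4). ∎

*Proof of Theorem 2:* By subadditivity, the probability measure $U(dy)/U(t)$ on $[0,t]$ gives mass $o(1)$ to $(t-r,t]$ for each fixed $r$. Also, (1) holds for $F$-almost every $x$.

Suppose first that $\mathbf EX^2<\infty$. Since $h_r(x)\le U(x)\le C(1+x)$, the variables $h_r(X)$ are bounded in $L^2$ and converge in $L^2$ to $X/\mu$. Hence $\psi(X)/U\to X/\mu$ in $L^2$. By (19), both $v/U$ and $\sigma^2/U^2$ tend to $\operatorname{Var}X/\mu^2>0$. Thus $e_F(t)\to1$.

Suppose next that $\mathbf EX^2=\infty$. Then $\mathbf Eh_r(X)^2\to\infty$. For $\mu<\infty$, this follows from (1) and Fatou's lemma. For $\mu=\infty$, the variables $h_r(X)$ have mean one and tend to zero almost surely, so they cannot be bounded in $L^2$ along any sequence $r\to\infty$. Now (19) gives $v/U\to\infty$, and (5) follows from Theorem 1.

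To prove sharpness we need the asymptotics of $v$ and $\sigma^2$ when $\mu<\infty=\mathbf EX^2$. Put $Y=X\wedge t$ and $\zeta=tY-Y^2/2$. Direct integration gives
$$\int_0^t(X\wedge r)\,dr=\zeta,\qquad I(t)=\mathbf E\big[tY^2-\tfrac23Y^3\big].$$
In particular $I\asymp t\ell$ and $\mathbf E\zeta^2\asymp t^2\ell$, where $\ell=\ell(t)\to\infty$.

Cut $(r-x,r]\cap[0,\infty)$ into intervals of a fixed length, equal to the span in the arithmetic case, and apply (1). For every $\epsilon>0$ we obtain a constant $C_\epsilon$ such that
$$|h_r(x)-(x\wedge r)/\mu|\le\epsilon(x\wedge r)+C_\epsilon\qquad(r,x\ge0).$$
Moreover, $\sup_{0\le y\le t}|U(y)-y/\mu|=o(t)$. Hence, uniformly over non-negative non-increasing functions $f$,
$$\int_{[0,t]}f\,dU=\mu^{-1}\int_0^tf(y)\,dy+o(t)f(0).$$
Apply this to $f(y)=x\wedge(t-y)$ and to its square. Minkowski's inequality in (19) then gives, for each fixed $\epsilon$ and large $t$,
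$$\sqrt{v+U}=\mu^{-3/2}\sqrt I+O\big(\epsilon\sqrt{t\ell}+C_\epsilon\sqrt t\big),$$
$$\sqrt{\sigma^2+U^2}=\mu^{-2}\sqrt{\mathbf E\zeta^2}+O\big(\epsilon t\sqrt\ell+C_\epsilon t\big),$$
with implied constants independent of $\epsilon$. Consequently
$$v\sim\mu^{-3}I,\qquad \sigma^2\sim\mu^{-4}\mathbf E\zeta^2,\qquad e_F(t)\sim\frac{\mathbf E\zeta^2}{tI(t)}. \tag{21}$$
The first of these relations is of a known type; compare [7], [16], [17].

Now let $x_j=2^{j^2}$ and $\mathbf P(X=x_j)=c\,j!/x_j^2$ for $j\ge1$, where $c$ is the normalizing constant. All moments of order $\gamma\in(0,2)$ are finite, and $\mathbf EX^2=\infty$. At $t=x_j$,
$$\mathbf E[X^2;X<t]=c\sum_{i<j}i!=o(j!),\qquad t^2\mathbf P(X\ge t)\ge c\,j! .$$
Thus $\mathbf E\zeta^2\sim t^4\mathbf P(X\ge t)/4$ and $tI(t)\sim t^4\mathbf P(X\ge t)/3$ along this sequence. By (21), $e_F(x_j)\to3/4$. ∎

*Proof of Theorem 3:* If $\mathbf EX^2<\infty$, both sides of (6) tend to $1$. Otherwise (6) follows from (21), because $I(t)=2\int_0^tx(t-x)\bar F(x)\,dx$ and
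$$\mathbf E\zeta^2=\int_0^tx(2t-x)(t-x)\bar F(x)\,dx=\frac t2I(t)+\int_0^tI(s)\,ds .$$

Any limit of $e_F$ lies in $[3/4,1]$. By Karamata's theorem and its converse [2, Thms. 1.5.11, 1.6.1], the ratio $tI(t)/\int_0^tI$ tends to $\rho+1>0$ if and only if $I$ is regularly varying of index $\rho$. Thus $e_F$ converges if and only if $I$ is regularly varying.

The function $\ell=I'$ is non-decreasing and satisfies $\ell(t)\le\mu t$. By the monotone density theorem [2, Thm. 1.7.2], regular variation of $I$ is therefore equivalent to regular variation of $\ell$ with some index $\gamma\in[0,1]$. In that case
$$e_F(t)\to\frac12+\frac1{\gamma+2}.$$
The case $\gamma=0$ is (i). For $\gamma>0$, apply the same theorems to $\ell(t)=\int_0^{t^2}\bar F(\sqrt y)\,dy$. They show that $\ell$ has index $\gamma$ if and only if $\bar F$ is regularly varying of index $\gamma-2$. Setting $\gamma=2-1/\xi$ gives (ii). ∎

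For Theorem 4 we need perturbation estimates that are uniform in the horizon. Assume $\sigma>0$ and put $g=(U(t)-\psi)/\sigma$. Then $\mathbf Eg(X)=0$ and $\mathbf Eg(X)^2=1$. Since $0\le\psi\le V\le U^2$, we also have $|g|\le U^2/\sigma$. Define
$$dF_\theta=(1+\theta g)\,dF,\qquad L_j=\prod_{i\le j}(1+\theta g(X_i)),\qquad \eta=|\theta|U^2/\sigma .$$
For $\eta<1$, the likelihood ratio of one realization is $L_\tau$. Let $U_\theta$ and $v_\theta$ be the mean and variance of $\tau$ under $F_\theta$.

*Lemma 7:* If $\eta$ is below a suitable absolute constant, then, with absolute implied constants,
$$U_\theta=U(1+O(\eta)),\qquad \mathbf E(L_\tau-1)^2=\theta^2U(1+O(\eta)),$$
$$U_\theta=U+\theta\sigma+O\big(|\theta|\sqrt{\eta Uv}\big),\qquad v_\theta\le v(1+O(\eta)).$$

*Proof:* Since $V=\mathbf E[\tau(\tau+1)]/2$ and $V\le U^2$, we have $v\le U^2$. Together with $\sigma^2\le Uv$, this gives
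$$\theta^2U\le\eta^2v/U^2\le\eta^2. \tag{22}$$

Let $G$ be any df with $dG/dF=1+O(\eta)$, and write $U_G=\mathbf E_G\tau$. Then $\mathbf E_Gh_r(X)=1+O(\eta)$ for all $r\geq0$. Taking $G$-expectations in the pathwise identity $U(t)=\sum_{i\le\tau}h_{t-S_{i-1}}(X_i)$ gives $U_G=U(1+O(\eta))$. This proves the first assertion.

Apply this also to $dG=(1+\theta g)^2dF/(1+\theta^2)$. Using $\sum_j\binom jlG^{*j}(t)\le U_G^{\,l+1}$ and (22), we get
$$U_G\le\mathbf E\sum_{j<\tau}L_j^2=\sum_{j\ge0}(1+\theta^2)^jG^{*j}(t)\le\frac{U_G}{1-\theta^2U_G}=U(1+O(\eta)).$$
Since $\mathbf E\sum_{j<\tau}L_j=U_\theta$, it follows that $\mathbf E\sum_{j<\tau}(L_j-1)^2=O(\eta U)$.

The terms of $L_\tau-1=\theta\sum_{i\le\tau}L_{i-1}g(X_i)$ are orthogonal. This yields the second assertion, and also
$$\mathbf E(L_\tau-1-\theta M_g)^2=O(\eta\theta^2U).$$
Now $U_\theta-U=\mathbf E[(\tau-U)(L_\tau-1)]$, and $\mathbf E[\tau M_g]=\sigma$ by (20). The third assertion follows from the Cauchy–Schwarz inequality.

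Finally, let $\Lambda=\sum_{i\le\tau}\mathbf E[d_i^2\mid\mathcal F_{i-1}]$, so that $\mathbf E\Lambda=v$. On $\{\tau\ge i\}$, the terms of $\Lambda$ with index at least $i$ have total conditional mean $v(t-S_{i-1})\le U(t)^2$ given $\mathcal F_{i-1}$. Hence $\mathbf E\Lambda^2\le2U^2v$. As $|d_i|\le U$, Rosenthal's martingale inequality [11, Thm. 2.12] gives
$$\mathbf E(\tau-U)^4\le C\Big(\mathbf E\Lambda^2+\mathbf E\sum_{i\le\tau}d_i^4\Big)\le3CU^2v .$$
Therefore, by the Cauchy–Schwarz inequality and (22),
$$v_\theta\le\mathbf E[(\tau-U)^2L_\tau]\le v+O\big(\sqrt{U^2v\cdot\theta^2U}\big)=v(1+O(\eta)).\qquad∎$$

*Proof of Theorem 4:* (i) We may assume that $\sigma>0$ and $\operatorname{Var}_FT_m<\infty$. Let $\mathcal L$ be the likelihood ratio of the full data under $F_\theta$. For small $\theta$, unbiasedness gives $\operatorname{Cov}_F(T_m,\mathcal L)=U_\theta-U$. By Lemma 7, as $\theta\to0$,
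$$U_\theta-U\sim\theta\sigma,\qquad \operatorname{Var}_F\mathcal L\sim m\theta^2U .$$
The Cauchy–Schwarz inequality gives the first bound, and Theorem 1 gives the second.

(ii) Fix $c>0$ and let $\theta_m=c/\sqrt{mU}$. By Theorem 2, $\sigma^2\ge Uv/2$ for large $m$. For $|\theta|\le\theta_m$ we then have
$$\eta^2\le \frac{2c^2U^2}{mv}\to0 .$$
So these $F_\theta$ eventually belong to $\mathcal N_\varepsilon(F)$. By Lemma 7, uniformly in $|\theta|\le\theta_m$,
$$U_\theta=U+\theta\sigma+o(\theta_m\sigma),\qquad v_\theta\le(1+o(1))v .$$
The Fisher information of the full data is
$$\mathcal I(\theta)=mU_\theta\,\mathbf E\frac{g(X)^2}{1+\theta g(X)}=(1+o(1))\,mU .$$

Take the prior density $\lambda(\theta)=\theta_m^{-1}\cos^2(\pi\theta/(2\theta_m))$ on $[-\theta_m,\theta_m]$. Its Fisher information is $\pi^2/\theta_m^2$, and $\int|\lambda'|=2/\theta_m$. The van Trees inequality [9], with its numerator integrated by parts, gives
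$$\int\mathbf E_\theta\big(T_m-H_{F_\theta}(t_m)\big)^2\lambda(\theta)\,d\theta\ \ge\ \frac{\big(\int U_\theta\lambda'(\theta)\,d\theta\big)^2}{\int\mathcal I\lambda\,d\theta+\pi^2/\theta_m^2}=\frac{(1+o(1))\,\sigma^2}{mU(1+\pi^2/c^2)} .$$
The risk of $\bar N_m$ under $F_\theta$ is $v_\theta/m\le(1+o(1))v/m$. Hence the supremum in the theorem is at least $(1+o(1))\,e_F(t_m)/(1+\pi^2/c^2)$. Since $c$ is arbitrary and $e_F\le1$, the result follows from Theorem 2. ∎

*Proof of Theorem 5:* Write $t=t_n$ and $Y_i=X_i\wedge t$, and let
$$f(x,y,z)=\frac1{x+z}+\frac{y/2+z}{(x+z)^2}.$$
Then
$$\widetilde H(t)=tf\big(\mathbf EY_1,\ \ell/t,\ \delta\big),\qquad \widehat H_n(t)=tf\Big(n^{-1}\sum Y_i,\ \hat\ell_n/t,\ \hat\delta_n\Big).$$
The first vector of arguments tends to $(\mu,0,0)$. By Karamata's theorem, $\ell\asymp t^2p_n$. The two vectors therefore differ by $O_P(\epsilon_n)$, where
$$\epsilon_n=t\sqrt{p_n/n}=\frac{tp_n}{\sqrt{np_n}}\to0 .$$

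The gradient of $f$ at $(\mu,0,0)$ is $\mu^{-2}(-1,\tfrac12,0)$, so the error of the tail fit cancels to first order. With $\zeta_i=tY_i-Y_i^2/2$, we obtain
$$\widehat H_n(t)-\widetilde H(t)=-\frac1{n\mu^2}\sum_{i=1}^n(\zeta_i-\mathbf E\zeta_i)+o_P(t\epsilon_n).$$
By (21) and $\mathbf E\zeta_1\le t\mu$, we have $\operatorname{Var}\zeta_1\sim\mu^4\sigma^2\asymp t^4p_n$. The remainder is thus $o_P(\sigma/\sqrt n)$. Since $np_n\to\infty$, we also have $0\le\zeta_i\le t^2=o(\sigma\sqrt n)$. Lindeberg's theorem [6, Thm. 27.2] completes the proof. ∎
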